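# The Memory Cost of Near-Optimal Protection in Adversarial Patrolling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an additive constant in the exponent, how much memory the Defender in an adversarial patrolling game may need to come within $\varepsilon$ of the optimal protection. Let $D$ be the sum of the attack times of all targets, each measured in whole multiples of the shortest edge. We show that $O(\varepsilon^{-(D-1)/2})$ memory elements per vertex always suffice. For every $D\ge 30$, we construct a graph with five targets that requires at least $\varepsilon^{-(D/2-14)}$ memory elements for small $\varepsilon$, even if the memory is updated at random and hidden from the Attacker. In particular, finite-memory strategies need not attain the optimum.

## 1 Introduction

In a *patrolling game*, a Defender walks through a directed graph in which some vertices are targets. An Attacker picks a target $\tau$ and a moment to strike. Unless the Defender detects the attack within $d(\tau)$ time units, the cost of $\tau$ is lost. In the *adversarial* setting, the Attacker knows the Defender's strategy, watches the walk, and may wait indefinitely.

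A general Defender's strategy depends on the entire history. Synthesis algorithms therefore work with *regular* strategies, which keep finitely many memory elements at each vertex. Klaška, Kučera, Musil and Řehák (2021, Theorem 1) justified this restriction by proving that regular strategies come within every $\varepsilon>0$ of the optimal protection. Their proof gives a memory bound exponential in a power of $1/\varepsilon$. They left open how much memory is really needed, and whether some finite amount achieves the optimum.

We answer the first question asymptotically in the worst case, and the second in the negative. The relevant parameter is

$$D=\sum_{\tau}\bigl\lfloor d(\tau)/t_{\min}\bigr\rfloor,$$

where $t_{\min}$ is the shortest traversal time of an edge. It bounds the number of different attacks that could be in progress when the Defender arrives at a vertex.

**Our contribution**

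1. We prove that $O(\varepsilon^{-(D-1)/2})$ memory elements per vertex are **sufficient** in every patrolling graph. The bound is explicit and independent of the number of vertices. It holds even if the Attacker sees the memory.

2. We prove that $\varepsilon^{-(D/2-14)}$ memory elements are **necessary** in some graphs with five targets, even if the Attacker does not see the memory. The worst-case exponent is therefore $D/2-O(1)$ under both assumptions on the Attacker.

3. We conclude that there are patrolling graphs in which **no regular strategy is optimal**.

The main work is the lower bound. We build a graph in which a near-optimal Defender must maintain $D-27$ real numbers to a precision of about $\sqrt\varepsilon$, while random binary digits are pushed onto them and popped off again.

## 2 Related Work

Regular strategies were introduced to patrolling by Kučera and Lamser (2016), and their synthesis was automated by Klaška et al. (2018, 2021). The approximation theorem of Klaška et al. (2021) folds an optimal strategy and stores histories of length up to $d_{\max}|V|\lceil\alpha_{\max}/\varepsilon\rceil^{d_{\max}|T|}$, in the notation of Section 3. Klaška et al. (2022) prove an analogous theorem for expected detection time. Kůr, Musil and Řehák (2025) give a heuristic for choosing memory sizes.

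The closest quantitative result is due to Brázdil et al. (2015). For unit-length edges and perfect detection, they compute an $\varepsilon$-optimal finite-memory strategy in time $(d_{\max}|V|/\varepsilon)^{O(d_{\max}^2|V|^2)}$. Its memory elements are discretized *characteristics*, which are vectors of about $|V|+|T|d_{\max}$ probabilities. Our profiles in Appendix A.2 adapt this idea. They also show that remembering a bounded number of recent vertices may be suboptimal, but their example has an optimal finite-memory strategy. We know of no earlier lower bound for this model that grows with $1/\varepsilon$ on a fixed graph.

Several tools come from other areas. The factor $1/2$ in our upper bound comes from the polytope approximation of Dudley (1974) and Bronshtein and Ivanov (1975). Randomized memory updates among the corners of a polytope are used in multi-objective games by Chen et al. (2013). The lower bound stores stacks in the digits of real numbers (Moore, 1990). It also uses contraction on average (Diaconis and Freedman, 1999), the volume bound of quantization theory (Graf and Luschgy, 2000), and the fact that the conditional futures of a finite-state process lie in a finitely generated cone (Heller, 1965).

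## 3 Patrolling Games

We use the model of Klaška et al. (2021).

**Patrolling graphs.** A patrolling graph $G=(V,T,E,\mathit{time},d,\alpha,\beta)$ consists of a finite directed graph $(V,E)$ without sinks and a non-empty set $T\subseteq V$ of targets. Every edge $e$ has a positive integer traversal time $\mathit{time}(e)$. Every target $\tau$ has a positive integer attack time $d(\tau)$, a cost $\alpha(\tau)>0$, and a probability $\beta(\tau)\in(0,1]$ that a visit detects an ongoing attack. We write $d_{\max}$ and $\alpha_{\max}$ for the largest attack time and cost.

### 3.1 Defender's strategy

A *history* is a finite path. A *Defender's strategy* $\gamma$ specifies an initial distribution and, for every history $h$, a distribution $\gamma(h)$ on the successors of its last vertex.

A *regular strategy* $\sigma$ is a Markov chain, with an initial distribution, on a finite set $\widehat V$ of *eligible pairs* $(v,m)$. Here $v$ is a vertex and $m$ is a memory element of $v$. Transitions must follow the edges of $G$. Vertices that are never entered need no memory elements. The sequence of visited vertices defines a Defender's strategy, also denoted by $\sigma$.

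### 3.2 Attacker's strategy

An *observation* is a history $o=v_1,\dots,v_{n+1}$ with $n\ge1$. The Attacker learns $o$ as soon as the Defender leaves $v_n$. An *Attacker's strategy* $\pi$ decides after each observation whether to wait or to attack some target. It attacks at most once along any walk.

### 3.3 Evaluating Defender's strategy

An observation is *possible* if it has positive probability. For a possible $o=v_1,\dots,v_{n+1}$, let $\nu$ count the arrivals at $\tau$ within $d(\tau)$ time units after the departure from $v_n$. The *loss* from attacking $\tau$ after $o$ is

$$L^\gamma(o,\tau)=\alpha(\tau)\,\mathbb E\bigl[(1-\beta(\tau))^{\nu}\mid o\bigr],\qquad\text{where }0^0=1 .$$

The Attacker's *gain* is $\sum \mathrm{Prob}^\gamma(o)L^\gamma(o,\tau)$, summed over the pairs $(o,\tau)$ at which $\pi$ attacks. The value $\mathrm{Val}_G(\gamma)$ is $\alpha_{\max}$ minus the supremum of the gain over all $\pi$. We put $\mathrm{Val}_G=\sup_\gamma\mathrm{Val}_G(\gamma)$.

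We call $\gamma$ *$\ell$-safe* if $L^\gamma(o,\tau)\le\ell$ for all possible $o$ and all $\tau$. This implies $\mathrm{Val}_G(\gamma)\ge\alpha_{\max}-\ell$.

For a regular $\sigma$, the loss can also be conditioned on a single transition of the Markov chain. Then $\mathrm{RVal}_G(\sigma)$ is $\alpha_{\max}$ minus the largest such loss, taken over all targets and all transitions of positive probability. This protection is guaranteed even against an Attacker who sees the memory. By averaging, $\mathrm{RVal}_G(\sigma)\le\mathrm{Val}_G(\sigma)$.

## 4 The Method

We first state the bounds. We then describe a test on random sequences that cannot be passed with few states. Finally, we build a patrolling graph that forces the Defender to pass this test. Complete proofs are in Appendix A.

### 4.1 Memory of regular strategies

Let $m_G(\varepsilon)$ be the least $m$ such that some regular $\sigma$ with at most $m$ memory elements per vertex satisfies $\mathrm{Val}_G(\sigma)\ge\mathrm{Val}_G-\varepsilon$. Asymptotic notation refers to $\varepsilon\to0$ with $G$ fixed.

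**Theorem 1.**

**(a)** *For every patrolling graph $G$ with $D\ge1$ and every $\varepsilon>0$, there is a regular strategy $\sigma$ with $\mathrm{RVal}_G(\sigma)\ge\mathrm{Val}_G-\varepsilon$ and at most*

$$2D(D+1)\,(d_{\max}+1)^D\,\Bigl\lceil D\sqrt{2\alpha_{\max}/\varepsilon}\,\Bigr\rceil^{D-1}$$

*memory elements per vertex. Hence $m_G(\varepsilon)=O(\varepsilon^{-(D-1)/2})$.*

**(b)** *For every integer $D\ge30$, there is a strongly connected patrolling graph $G$ with parameter $D$, five targets, perfect detection, and traversal times in $\{2,3,4\}$, such that*

$$m_G(\varepsilon)=\Omega\Bigl(\bigl(\varepsilon\ln^2(1/\varepsilon)\bigr)^{-(D-27)/2}\Bigr).$$

*Hence $m_G(\varepsilon)\ge\varepsilon^{-(D/2-14)}$ for all sufficiently small $\varepsilon$.*

An optimal regular strategy would make $m_G$ bounded, so we obtain the following.

**Corollary 2.** *In the graphs of Theorem 1(b), every regular $\sigma$ satisfies $\mathrm{Val}_G(\sigma)<\mathrm{Val}_G$.*

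*Proof of Theorem 1 (sketch).* For (a), we record the probabilities with which an optimal strategy misses each attack that could be in progress. These vectors have at most $D$ coordinates. We approximate their convex hull by a polytope and round to its corners at random. Every attack expires after at most $D$ moves, so the rounding errors stay bounded.

For (b), we force the Defender to follow a random recurrence in $[0,1]^N$, where $N=D-27$, with mean squared error $O(\varepsilon)$. The recurrence spreads the current point evenly over the cube, and the point can be decoded from the Defender's future moves. The memory must therefore resolve the cube at a scale of about $\sqrt\varepsilon$. ∎

### 4.2 The stack test

Fix $N\ge3$, and put $P=N+5$ and $H=\lfloor P/2\rfloor$. We consider random sequences of *letters*

$$\omega_t=(C_t,B_t,X_t,S_t)\in\Sigma=\{0,1\}^4,\qquad t=0,1,2,\dots$$

The bit $C_t$ is the *coin* of step $t$. Let $\mathcal F_t$ be the $\sigma$-field generated by $\omega_0,\dots,\omega_{t-1}$. The coins are *fair* if $C_t$ is uniform given $\mathcal F_t$, for every $t$.

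*Round* $n\ge0$ consists of the steps $nP,\dots,nP+P-1$, and the *phase* of $t$ is $t\bmod P$. Steps of phase $0$ or $H$ are *budget steps*. Steps with phase in $\mathcal I=\{4,\dots,P-1\}\setminus\{H\}$ are *register steps*. Note that $|\mathcal I|=N$.

The first three coins of round $n$ select its *mode* $\lambda_n$. Each register step $t$ of the round then has an *offset* $c_t$:

| operation | condition | $\lambda_n$ | $c_t$ |
|---|---|---|---|
| push | $C_{nP}=0$ | $1/2$ | $C_{t-1}/2$ |
| pop | $C_{nP}=C_{nP+1}=C_{nP+2}=1$ | $2$ | $-B_{t-1}$ |
| idle | otherwise | $1$ | $0$ |

The offset $c_t$ is $\mathcal F_t$-measurable and depends only on letters of its own round. With fair coins, $\lambda_n$ is independent of $\mathcal F_{nP}$, and

$$\mathbb E\lambda_n^2=1,\qquad \mathbb E\lambda_n=7/8. \tag{1}$$

Every step $t$ has a *check* $\psi_t$. For a register step in round $n$,

$$\psi_t=\lambda_{n+1}(X_{t+P}-c_{t+P})-X_t. \tag{2}$$

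For a budget step $t$, let $t^+$ be the next budget step, and put

$$\psi_t=4N(S_t-S_{t^+})+\sum_{s}\bigl(2c_sX_s-c_s^2\bigr), \tag{3}$$

where $s$ ranges over the register steps between $t$ and $t^+$. At all other steps, $\psi_t=0$.

A probability measure $\mathbb Q$ on letter sequences *passes with tolerance $\delta$* if its coins are fair and $\mathbb E[\psi_t\mid\mathcal F_t]\ge-\delta$ almost surely for every $t$.

**Lemma 3.** *Some measure $\mathbb Q^*$ passes with tolerance $0$.*

We write $\mathbb Q(u\mid w)$ for the probability that the initial word $w$ is followed by the word $u$.

**Lemma 4.** *Let $\mathbb Q$ pass with tolerance $\delta\in(0,1)$, and let $J=\lceil4\ln(1/\delta)\rceil$. Let $f_1,\dots,f_M$ be non-negative functions on $\Sigma^{JP}$. Suppose that for every word $w$ of positive probability, some non-negative linear combination $f$ of them satisfies*

$$\tfrac12\,\mathbb Q(u\mid w)\le f(u)\le 2\,\mathbb Q(u\mid w)\qquad\text{for all }u\in\Sigma^{JP}.$$

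*Then $M\ge\frac12\bigl(84J\sqrt{N\delta}\bigr)^{-N}$.*

### 4.3 The graph $G_N$

**Labels.** We first encode each check by one bit. Let $R=P+6$. Put $g_t=6+\lceil\log_2N\rceil$ for budget steps and $g_t=5$ otherwise.

The number $4\psi_t$ is an integer. Its absolute value is at most $16$ in (2) and at most $28N$ in (3), so $|4\psi_t|\le2^{g_t-1}$. Moreover, $\psi_t$ is $\mathcal F_{t+R-g_t}$-measurable. For (2), this holds because $R-5=P+1$. For (3), it follows from $t^+-t\le\lceil P/2\rceil$ and $\lceil\log_2N\rceil<\lfloor P/2\rfloor$.

Every word $w$ gets a *label* $\phi(w)\in\{0,1\}$. If $|w|<R$, then $\phi(w)=1$. If $|w|=t+R$, then $\phi(w)=1$ exactly when the last $g_t$ coins of $w$, read as a binary integer, are less than $2^{g_t-1}+4\psi_t$. With fair coins,

$$\mathbb E\bigl[\phi(\omega_0\cdots\omega_{t+R-1})\mid\mathcal F_t\bigr]=\tfrac12+2^{2-g_t}\,\mathbb E[\psi_t\mid\mathcal F_t]. \tag{4}$$

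**Vertices.** For a *colour* $i\in\mathbb Z_3$ and a word $w$, the *track vertex* $[i,w]$ is the triple consisting of $i$, the number $|w|\bmod P$, and the last $\min(|w|,R+P)$ letters of $w$. There are finitely many track vertices, and $[i,w]$ determines $\phi(w)$. The remaining vertices are the five targets $\rho_0,\rho_1,\rho_2,r,\tau^*$.

**Edges.** Below, $i$ is any colour, $\omega$ is any letter, $C$ is the coin of $\omega$, and $\varnothing$ is the empty word.

| edge | traversal time |
|---|---|
| $[i,w]\to[i+1+C,\,w\omega]$ | $2$ |
| $[i,w]\to\rho_i$ (the *exit*) | $3-\phi(w)$ |
| $\rho_i\to\tau^*$, $\ \tau^*\to\rho_i$, $\ \tau^*\to r$ | $2$ |
| $r\to[i,\varnothing]$ | $2$ |
| $r\to\tau^*$ | $4$ |

**Targets.** Detection is perfect. The last column gives the *threshold* $1-1/\alpha$, which is the detection probability at which the loss equals $1$.

| target | $d$ | $\alpha$ | threshold |
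|---|---|---|---|
| $\rho_0,\rho_1,\rho_2$ | $7$ | $9/8$ | $1/9$ |
| $r$ | $9$ | $9/5$ | $4/9$ |
| $\tau^*$ | $2R+6$ | $\frac32\, 3^{R}$ | $1-\frac23\,3^{-R}$ |

The graph is strongly connected, $t_{\min}=2$, and $D=3\cdot3+4+(R+3)=N+27$.

The four targets with short attack times force the Defender on the track to exit with probability close to $2/3$, and otherwise to toss a nearly fair coin. The target $\tau^*$ then enforces the checks.

**Lemma 5.** *The graph $G_N$ has a $1$-safe strategy.*

**Lemma 6.** *Every $(1+\varepsilon)$-safe regular strategy in $G_N$ has $\Omega\bigl((\varepsilon\ln^2(1/\varepsilon))^{-N/2}\bigr)$ eligible pairs, with a constant depending only on $N$.*

## 5 Conclusion

In the worst case, $\varepsilon$-optimal patrolling needs $\varepsilon^{-D/2+O(1)}$ memory elements, and optimal patrolling needs infinite memory. Hiding the memory changes the worst-case exponent by at most a constant.

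The lower bound is asymptotic in $\varepsilon$. Our graphs have $2^{O(D)}$ vertices, and one target accounts for almost all of $D$. We have not determined the exact additive constant, nor the exponent for graphs with many targets and short attack times. For strategies that update their memory deterministically, our arguments place the exponent between $D/2-14$ and $D$ (see Appendix A.2).

## A Proof of Theorem 1

Throughout, $|x|$ is the Euclidean norm of a vector $x$.

### A.1 Safe strategies

We first relate values to safety. The next lemma is known (Brázdil et al., 2015; Klaška et al., 2021, Appendix). We include a proof for completeness.

**Lemma 7.** *Let $\ell^*=\alpha_{\max}-\mathrm{Val}_G$. Some Defender's strategy is $\ell^*$-safe.*

*Proof.* Defender's strategies form a compact product of simplices. The supremum of the Attacker's gain is unchanged if we admit only strategies that attack within a bounded number of moves or never. For each of these, the gain is a polynomial in finitely many coordinates of $\gamma$. The supremum is thus lower semicontinuous and attains its minimum $\ell^*$ at some $\gamma$.

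Suppose $L^\gamma(o,\tau)>\ell^*$ for a possible $o$. Let $o'$ be any other possible observation with the same number of edges. Conditioned on $o'$, the walk from the start of its last edge follows some Defender's strategy. The Attacker can therefore gain at least $\ell^*-\eta$ from $o'$ onwards, for any $\eta>0$. Combining these responses with an attack on $\tau$ after $o$ gains more than $\ell^*$ when $\eta$ is small, a contradiction. ∎

**Lemma 8.** *If $\sigma$ is regular and $\mathrm{Val}_G(\sigma)\ge\alpha_{\max}-\ell$, then $\sigma$ is $\ell$-safe for a suitable initial distribution.*

*Proof.* Note that $\ell\ge0$. A *belief* is a distribution on the eligible pairs of a single vertex. The beliefs form a finite disjoint union of simplices. For an observation $o$ and a target $\tau$, consider

$$b\mapsto \mathrm{Prob}_b(o)\,\bigl(L_b(o,\tau)-\ell\bigr),$$

where the subscript means that $\sigma$ starts from the belief $b$. The expression is read as $0$ if $o$ is impossible. This function is linear on each simplex.

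Suppose no belief makes $\sigma$ $\ell$-safe. Then at every belief, one of these functions is positive. By compactness, there are $K$ and $\kappa>0$ such that at every belief, one of the functions with at most $K$ edges in $o$ is at least $\kappa$. For this $o$, the loss exceeds $\ell$ and $\mathrm{Prob}_b(o)\ge\kappa/\alpha_{\max}$.

After every history of positive probability, the original strategy behaves as $\sigma$ started from a belief. So an observation with loss above $\ell$ occurs within the next $K$ moves with probability at least $\kappa/\alpha_{\max}$. Hence one occurs almost surely. Attacking at the first such observation gains more than $\ell$, a contradiction. ∎

### A.2 The upper bound

We need a form of the Dudley–Bronshtein–Ivanov theorem, which we prove by their nearest-point argument.

**Lemma 9.** *Let $k\ge1$, $\eta>0$, and $\emptyset\ne Z\subseteq[0,1]^k$. There is $F\subseteq Z$ with at most $2k(k+1)\lceil\sqrt{2k/\eta}\rceil^{k-1}$ points such that every point of $Z$ is within $\eta$ of $\operatorname{conv}F$ in the maximum norm.*

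*Proof.* Let $K$ be the closed convex hull of $Z$, and let $n=\lceil\sqrt{2k/\eta}\rceil$. Split each facet of $[-1,2]^k$ into $n^{k-1}$ equal cubes, and let $Y$ be the set of their centres. Every boundary point of $[-1,2]^k$ is within Euclidean distance $\varrho=3\sqrt k/(2n)$ of $Y$, and $\varrho^2\le9\eta/8$. For $y\in Y$, let $p(y)$ be the point of $K$ nearest to $y$.

Take $u$ with $\|u\|_1=1$, and let $x$ maximize $u\cdot x$ over $K$. The ray from $x$ in direction $u$ meets the boundary of $[-1,2]^k$ at a point $y_0=x+tu$ with $t\ge1$. Choose $y\in Y$ with $|y-y_0|\le\varrho$, and put $p=p(y)$. Since $(y-p)\cdot(x-p)\le0$,

$$t\,u\cdot(x-p)=(y_0-y)\cdot(x-p)+(y-p)\cdot(x-p)-|x-p|^2\le\varrho|x-p|-|x-p|^2\le\frac{\varrho^2}{4}\le\frac\eta2 .$$

Thus $u\cdot(x-p)\le\eta/2$. By the separation theorem, every point of $K$ is within $\eta/2$ of $\operatorname{conv}p(Y)$ in the maximum norm. By Carathéodory's theorem, each $p(y)$ is within $\eta/2$ of a convex combination of $k+1$ points of $Z$. Let $F$ consist of all these points. ∎

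*Proof of Theorem 1(a).* Fix an $\ell^*$-safe strategy $\gamma$ by Lemma 7, and put $\eta=\varepsilon/(D\alpha_{\max})$. We consider only observations possible under $\gamma$.

**Profiles.** Let $o$ end in $v$. For $1\le s\le d(\tau)$, let $z_o(\tau,s)$ be the probability, given $o$, of missing an attack on $\tau$ that has $d(\tau)-s$ time units left when the Defender arrives at $v$. Only this arrival and later ones count. Put $z_o(\tau,s)=1$ for $s>d(\tau)$.

If the last edge of $o$ takes time $t$, then $L^\gamma(o,\tau)=\alpha(\tau)z_o(\tau,t)$. For $s\le d(\tau)$, we have

$$z_o(\tau,s)=\chi\sum_u\gamma(o)(u)\;z_{ou}\bigl(\tau,\,s+\mathit{time}(v,u)\bigr), \tag{5}$$

where $\chi=1-\beta(\tau)$ if $v=\tau$, and $\chi=1$ otherwise.

Let $A(o)$ be the set of those traversal times of suffixes of $o$ that lie in $[1,d_{\max}]$. The *type* of $o$ is $(v,A(o))$. Put

$$I(o)=\{(\tau,s):\tau\in T,\ s\in A(o),\ s\le d(\tau)\}.$$

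The *profile* of $o$ is the restriction of $z_o$ to $I(o)$. The elements of $A(o)\cup\{0\}$ are at least $t_{\min}$ apart, so $|I(o)|\le D$ and $|A(o)|\le D$. In particular, each vertex has at most $(d_{\max}+1)^D$ types.

**The strategy.** For each type, apply Lemma 9 to the set of its profiles. For each selected profile, fix an observation of this type that realizes it, and call it a *representative*. If the profiles have no coordinates, one representative suffices.

For every observation $h$, we obtain a distribution $\mu_h$ on the representatives of its type such that

$$\sum_{o'}\mu_h(o')\,z_{o'}(\tau,s)\le z_h(\tau,s)+\eta\qquad\text{for all }(\tau,s)\in I(h). \tag{6}$$

The memory elements of $v$ are the representatives ending in $v$. Their number obeys the claimed bound. From a representative $o$, the strategy $\sigma$ draws the next vertex $u$ from $\gamma(o)$ and the next memory element from $\mu_{ou}$. It starts at any representative.

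**The error.** Define $\hat z_o$ in the same way as $z_o$, but for $\sigma$ started at the representative $o$. We claim that

$$\hat z_o(\tau,s)\le z_o(\tau,s)+\eta\Bigl\lfloor\frac{d(\tau)-s}{t_{\min}}\Bigr\rfloor\qquad\text{for all }(\tau,s)\in I(o). \tag{7}$$

We use downward induction on $s$. The quantity $\hat z_o$ satisfies (5) with $z_{ou}$ replaced by $\sum_{o'}\mu_{ou}(o')\hat z_{o'}$. Consider a successor $u$, and let $s'=s+\mathit{time}(v,u)$. If $s'>d(\tau)$, both expressions equal $1$ at $(\tau,s')$. Otherwise $(\tau,s')\in I(ou)$, and the induction hypothesis together with (6) gives

$$\sum_{o'}\mu_{ou}(o')\,\hat z_{o'}(\tau,s')\le z_{ou}(\tau,s')+\eta+\eta\Bigl\lfloor\frac{d(\tau)-s'}{t_{\min}}\Bigr\rfloor\le z_{ou}(\tau,s')+\eta\Bigl\lfloor\frac{d(\tau)-s}{t_{\min}}\Bigr\rfloor .$$

Averaging over $u$ proves (7).

Finally, consider a target $\tau$ and a transition of $\sigma$ from $o$ to $o'$ along an edge $v\to u$ of time $t$. If $t>d(\tau)$, its loss is $\alpha(\tau)=L^\gamma(ou,\tau)\le\ell^*$. Otherwise $t=\min A(ou)=\min A(o')$, so the last edge of $o'$ also takes time $t$. By (7), the loss of the transition is

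$$\alpha(\tau)\,\hat z_{o'}(\tau,t)\le L^\gamma(o',\tau)+\alpha_{\max}\eta D\le\ell^*+\varepsilon .$$

Hence $\mathrm{RVal}_G(\sigma)\ge\mathrm{Val}_G-\varepsilon$. ∎

Instead of using Lemma 9, one may select one profile from each occupied cell of a grid with mesh at most $\eta$. Every $\mu_h$ can then be a point mass. This gives deterministic updates with $O(\varepsilon^{-D})$ memory elements.

### A.3 Analysis of the stack test

*Proof of Lemma 3.* We toss independent fair coins and maintain a number $x_t$ for each register step $t$. If $t$ is in round $n$, then

$$x_t=\lambda_nx_{t-P}+c_t,\qquad\text{where }x_s=0\text{ for }s<0.$$

We set $B_{t-1}=1$ exactly when $x_{t-P}\ge1/2$. Then $x_t\in[0,1]$ in all three modes, and $x_t$ is $\mathcal F_t$-measurable. We draw $X_t=1$ with probability $x_t$. For the budget steps of round $n$, put

$$U_{nP}=\sum_{i\in\mathcal I}x_{(n-1)P+i}^2,\qquad U_{nP+H}=\sum_{i\in\mathcal I,\;i<H}x_{nP+i}^2+\lambda_n^2\sum_{i\in\mathcal I,\;i>H}x_{(n-1)P+i}^2 .$$

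Each $U_t$ is $\mathcal F_t$-measurable and lies in $[0,4N]$. We draw $S_t=1$ with probability $U_t/(4N)$. All draws use fresh randomness, and all unspecified bits are $0$.

For a register step, (1) gives $\mathbb E[\psi_t\mid\mathcal F_t]=\mathbb E[\lambda_{n+1}^2]\,x_t-x_t=0$.

For a register step $s$ of round $n$, we also have

$$\mathbb E[2c_sX_s-c_s^2\mid\mathcal F_s]=x_s^2-(x_s-c_s)^2=x_s^2-\lambda_n^2x_{s-P}^2 .$$

Sum the right-hand side over the register steps between a budget step $t$ and $t^+$. The sum is $U_{t^+}-\lambda_n^2U_t$ if $t$ has phase $0$, and $U_{t^+}-U_t$ if $t$ has phase $H$. By (1), its expectation given $\mathcal F_t$ is $\mathbb E[U_{t^+}\mid\mathcal F_t]-U_t$ in both cases. This cancels the conditional expectation of $4N(S_t-S_{t^+})$. ∎

*Proof of Lemma 4.* For every register step $t$, put $x_t=\mathbb E[X_t\mid\mathcal F_t]$. Collect these numbers and the offsets of round $k$ into vectors $\mathbf x_k\in[0,1]^N$ and $\mathbf c_k$. Both are $\mathcal F_{(k+1)P}$-measurable. For $k\ge1$, define the error and its size by

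$$\mathbf e_k=\mathbf x_k-\lambda_k\mathbf x_{k-1}-\mathbf c_k,\qquad \Delta_k=\bigl(\mathbb E|\mathbf e_k|^2\bigr)^{1/2}.$$

**Step 1: the errors are small.** Let $s$ be a register step of round $k\ge1$, and let $e_s$ be the corresponding coordinate of $\mathbf e_k$. Multiply $\mathbb E[\psi_{s-P}\mid\mathcal F_{s-P}]\ge-\delta$ by $x_{s-P}\in[0,1]$ and take expectations. Since $x_{s-P}$, $\lambda_k$ and $c_s$ are $\mathcal F_s$-measurable, we obtain

$$\mathbb E\bigl[\lambda_kx_{s-P}(x_s-c_s)\bigr]\ge\mathbb Ex_{s-P}^2-\delta .$$

By (1), $\mathbb E[\lambda_k^2x_{s-P}^2]=\mathbb Ex_{s-P}^2$. Expanding the square therefore gives

$$\mathbb Ee_s^2\le\mathbb E(x_s-c_s)^2-\mathbb Ex_{s-P}^2+2\delta=\mathbb E\bigl[x_s^2-x_{s-P}^2\bigr]-\mathbb E\bigl[2c_sX_s-c_s^2\bigr]+2\delta .$$

Sum this over the register steps of rounds $1,\dots,K$. The first terms telescope to at most $N$. Adding up the $2K$ budget checks of these rounds yields $\sum_s\mathbb E[2c_sX_s-c_s^2]\ge-4N-2K\delta$. Hence

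$$\sum_{k=1}^K\Delta_k^2\le5N+(2N+2)K\delta .$$

Since $N\ge3$, this is at most $3NK\delta$ for large $K$. Take such a $K$ divisible by $2J$, and split the rounds into blocks of length $2J$. In some block, the sum of the $\Delta_k^2$ is at most $6JN\delta$. By Cauchy–Schwarz, there is thus an $n\ge J$ with

$$\sum_{k=n-J+1}^{n+J}\Delta_k\le4J\sqrt{N\delta}. \tag{8}$$

We fix this $n$. The choice of $J$ also ensures $(7/8)^J\le\sqrt\delta$.

**Step 2: the point $\mathbf x_n$ is almost uniform.** For a $\mathbb Z^N$-periodic Lipschitz function $\varphi$ on $\mathbb R^N$, write $\int\varphi$ for its integral over $[0,1]^N$, and put

$$\mathcal A\varphi(x)=\frac18\varphi(2x)+\frac38\varphi(x)+\frac12\cdot2^{-N}\sum_{b\in\{0,1\}^N}\varphi\Bigl(\frac{x+b}2\Bigr).$$

Then $\mathcal A\varphi$ is periodic and $\int\mathcal A\varphi=\int\varphi$. The Lipschitz constant of $\mathcal A\varphi$ is at most $7/8$ times that of $\varphi$.

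The offsets of a pop are integers, so they do not affect $\varphi$. The offsets of a push use $N$ distinct coins, none of which determines the mode. All coins of round $k$ are independent of $\mathbf x_{k-1}$. Therefore $\mathbb E\varphi(\lambda_k\mathbf x_{k-1}+\mathbf c_k)=\mathbb E\,\mathcal A\varphi(\mathbf x_{k-1})$. If $\varphi$ is $1$-Lipschitz, it follows that

$$\bigl|\mathbb E\varphi(\mathbf x_k)-\mathbb E\,\mathcal A\varphi(\mathbf x_{k-1})\bigr|\le\Delta_k .$$

Apply this to $\mathcal A^j\varphi$ and $k=n-j$, for $0\le j<J$. Since $|\mathcal A^J\varphi-\int\varphi|\le(7/8)^J\sqrt N$ everywhere, we get

$$\int\varphi\le\mathbb E\varphi(\mathbf x_n)+\sqrt{N\delta}+\sum_{k=n-J+1}^n\Delta_k. \tag{9}$$

**Step 3: the future reveals $\mathbf x_n$.** Put

$$\Lambda_j=\lambda_{n+1}\cdots\lambda_{n+j},\qquad W=\Lambda_J^2,\qquad \mathbf y=-\sum_{j=1}^J\frac{\mathbf c_{n+j}}{\Lambda_j}.$$

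Both $W$ and $\mathbf y$ are functions of the word $u\in\Sigma^{JP}$ produced in rounds $n+1,\dots,n+J$. Unrolling the definition of the errors gives

$$\mathbf x_n-\mathbf y=\frac{\mathbf x_{n+J}}{\Lambda_J}-\sum_{j=1}^J\frac{\mathbf e_{n+j}}{\Lambda_j}.$$

By (1), the expectation of $W$ given all rounds up to $n+j$ is $\Lambda_j^2$, and $\mathbb E\Lambda_j^2=1$. With Cauchy–Schwarz, we obtain

$$\mathbb E\bigl[W|\mathbf x_n-\mathbf y|\bigr]\le\sqrt N\,\mathbb E\Lambda_J+\sum_{j=1}^J\mathbb E\bigl[\Lambda_j|\mathbf e_{n+j}|\bigr]\le\sqrt{N\delta}+\sum_{k=n+1}^{n+J}\Delta_k. \tag{10}$$

**Step 4: counting.** For each $i$ with $\sum_uf_i(u)W(u)>0$, take the average of $\mathbf y(u)$ with weights $f_i(u)W(u)$. Let $F$ be the set of these at most $M$ points. It is non-empty, because some $f_i$ is non-zero. By convexity of the norm, for every $x\in\mathbb R^N$ and every $f\in\{f_1,\dots,f_M\}$,

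$$\operatorname{dist}(x,F)\sum_uf(u)W(u)\le\sum_uf(u)W(u)\,|x-\mathbf y(u)| .$$

This inequality extends to non-negative linear combinations.

Let $w$ be a word of positive probability comprising rounds $0,\dots,n$. It determines $\mathbf x_n$. Apply the inequality with $x=\mathbf x_n$ and the combination provided for $w$. Since $\mathbb E[W\mid w]=1$, we get

$$\operatorname{dist}(\mathbf x_n,F)\le4\,\mathbb E\bigl[W|\mathbf x_n-\mathbf y|\;\big|\;w\bigr]. \tag{11}$$

Let $\varphi(x)=\operatorname{dist}(x,F+\mathbb Z^N)$. This function is periodic, $1$-Lipschitz, and at most $\operatorname{dist}(x,F)$. Combining (8)–(11) yields

$$\int\varphi\le5\sqrt{N\delta}+16J\sqrt{N\delta}\le21J\sqrt{N\delta}.$$

On the other hand, the set $\{x\in[0,1]^N:\varphi(x)\le\varrho\}$ has volume at most $M(2\varrho)^N$. Choosing $\varrho=\frac12(2M)^{-1/N}$ shows that $\int\varphi\ge\frac14(2M)^{-1/N}$. The two bounds prove the lemma. ∎

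### A.4 Analysis of $G_N$

Let $h$ be a possible observation ending in a track vertex $[i,w]$. Its last edge takes time $2$. We write $a(h)$ for the probability that the next move is the exit. For a word $u$, we write $hu$ for the extension of $h$ along the track by the letters of $u$, and $\mathbb P(u\mid h)$ for the probability of this extension.

Suppose $\tau^*$ is attacked after $h$. If the Defender follows a word $u$ and then exits, it reaches $\tau^*$ after $2|u|+7-\phi(wu)$ time units. This is in time exactly when $|u|<R$, or when $|u|=R$ and $\phi(wu)=1$. So the attack is missed with probability

$$\sum_{u\in\Sigma^R}\mathbb P(u\mid h)\,\bigl(1-\phi(wu)\,a(hu)\bigr). \tag{12}$$

*Proof of Lemma 5.* The Defender starts at $r$ and moves as follows.

- At $r$, it goes to $\tau^*$ with probability $1/2$ and to each $[i,\varnothing]$ with probability $1/6$.
- At $\tau^*$, it goes to $r$ with probability $2/3$ and to each $\rho_i$ with probability $1/9$.
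- On the track, it exits with probability $2/3$. Otherwise it draws the next letter from $\mathbb Q^*$, conditioned on the word produced since it last left $r$.

We verify the thresholds according to the last vertex of the observation. Times are counted from the start of the attack.

*A track vertex of colour $i$.* The Defender reaches $\rho_i$ by time $5$ with probability $2/3$. For $j\ne i$, it moves to colour $j$ and then exits with probability $\frac16\cdot\frac23=\frac19$, reaching $\rho_j$ by time $7$. It exits at once and continues through $\tau^*$ to $r$ with probability $\frac23\cdot\frac23=\frac49$, arriving by time $9$. By (4) and Lemma 3, the probability (12) is at most $3^{-R}(1-\frac12\cdot\frac23)=\frac23\,3^{-R}$.

*The vertex $\rho_i$ or $\tau^*$.* The Defender surely reaches $\tau^*$ by time $5$. By time $7$, it then reaches each $\rho_j$ with probability $1/9$ and $r$ with probability $2/3$.

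*The vertex $r$.* An attack on $r$ is surely detected. Each $\rho_j$ is reached through $[j,\varnothing]$ at time $6$ with probability $\frac16\cdot\frac23=\frac19$. The target $\tau^*$ is reached in time if the Defender takes the edge $r\to\tau^*$. It is also reached in time if the Defender exits after $k<R$ letters, because the label is then $1$ and the arrival time is $2k+8\le2R+6$. So an attack on $\tau^*$ is missed with probability at most $\frac12\,3^{-R}$. ∎

*Proof of Lemma 6.* Let $\sigma$ be regular and $(1+\varepsilon)$-safe, with $\varepsilon\le1/100$. After every possible observation, each target is visited in time with probability at least its threshold minus $\varepsilon$.

**Step 1: the exit and coin probabilities are forced.** Let $h$ range over the possible observations ending on the track. Let $p_b(h)$ be the probability that the next move stays on the track and has coin $b$, so that $a(h)+p_0(h)+p_1(h)=1$. Put $a^*=\sup_ha(h)$.

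If $h$ ends in colour $i$, the only way to reach $\rho_{i+1+b}$ by time $7$ is one track move with coin $b$ followed by the exit. Every other route takes at least $8$ units. Therefore

$$p_b(h)\,a^*\ge\tfrac19-\varepsilon .$$

This gives $a(h)\le1-(\frac29-2\varepsilon)/a^*$. Taking the supremum yields $(a^*-\frac13)(a^*-\frac23)\le2\varepsilon$. Consequently,

$$a^*\le\tfrac23+6\varepsilon,\qquad p_b(h)\ge\frac16\cdot\frac{1-9\varepsilon}{1+9\varepsilon}\ge\tfrac16-3\varepsilon. \tag{13}$$

Next, consider a possible observation whose last edge is $\rho_i\to\tau^*$. The only way to reach any $\rho_j$ by time $7$ is to go there directly from $\tau^*$. Each of these three moves has probability at least $\frac19-\varepsilon$, so the move to $r$ has probability at most $\frac23+3\varepsilon$.

After $h$, the only way to reach $r$ by time $9$ is to exit at once and move to $r$ at the first visit to $\tau^*$. Hence $a(h)(\frac23+3\varepsilon)\ge\frac49-\varepsilon$, which implies $a(h)\ge\frac23-\frac92\varepsilon$. Together with (13), this gives $p_b(h)\le\frac16+\frac{15}2\varepsilon$. We conclude that

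$$|6p_b(h)-1|\le45\varepsilon. \tag{14}$$

**Step 2: the track is entered.** Safety implies that the edge $\tau^*\to r$ is taken with positive probability. An attack on $\rho_0$ started on this edge can be detected only if the next vertex is $[0,\varnothing]$. So there is a possible observation $h_0$ ending in $[0,\varnothing]$.

**Step 3: the letters pass the test.** Define $\mathbb Q$ by

$$\mathbb Q(\omega\mid w)=\frac{\mathbb P(\omega\mid h_0w)}{2\,p_C(h_0w)},$$

where $C$ is the coin of the letter $\omega$. The coins of $\mathbb Q$ are fair, and a word $w$ has positive probability exactly when $h_0w$ is possible. By (14), for every word $u$,

$$(1-45\varepsilon)^{|u|}\,\mathbb Q(u\mid w)\le3^{|u|}\,\mathbb P(u\mid h_0w)\le(1+45\varepsilon)^{|u|}\,\mathbb Q(u\mid w). \tag{15}$$

Let $\bar\phi=\sum_{u\in\Sigma^R}\mathbb Q(u\mid w)\phi(wu)$. By safety, the probability (12) for $h=h_0w$ is at most $(1+\varepsilon)\frac23\,3^{-R}$. With (13) and (15), this gives

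$$(1-45\varepsilon)^R\Bigl(1-\bigl(\tfrac23+6\varepsilon\bigr)\bar\phi\Bigr)\le\tfrac23(1+\varepsilon).$$

Thus $\bar\phi\ge\frac12-O(\varepsilon)$, with a constant depending only on $N$. By (4), the measure $\mathbb Q$ passes with tolerance $\delta=\kappa\varepsilon$, for some $\kappa>0$ depending only on $N$.

**Step 4: finite memory limits the futures.** Let $J=\lceil4\ln(1/\delta)\rceil$. For an eligible pair $q$ at a track vertex and $u\in\Sigma^{JP}$, let $f_q(u)$ be $3^{JP}$ times the probability that $\sigma$, started at $q$, follows the track along $u$. By the Markov property,

$$3^{JP}\,\mathbb P(u\mid h_0w)=\sum_qb_w(q)f_q(u),$$

where $b_w$ is the conditional distribution of the current eligible pair given $h_0w$.

As $\varepsilon\to0$, we have $\varepsilon J\to0$. So for all $\varepsilon$ below a bound depending only on $N$, we have $\delta<1$, and both factors $(1\pm45\varepsilon)^{JP}$ in (15) lie in $[\frac12,2]$. Lemma 4 now applies and gives

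$$|\widehat V|\ge\tfrac12\bigl(84J\sqrt{N\kappa\varepsilon}\bigr)^{-N}=\Omega\Bigl(\bigl(\varepsilon\ln^2(1/\varepsilon)\bigr)^{-N/2}\Bigr).\qquad∎$$

*Proof of Theorem 1(b).* Take $G=G_N$ with $N=D-27$. By Lemma 5, $\mathrm{Val}_G\ge\alpha_{\max}-1$. Let $\sigma$ be a regular strategy with $\mathrm{Val}_G(\sigma)\ge\mathrm{Val}_G-\varepsilon$ and at most $m_G(\varepsilon)$ memory elements per vertex. By Lemma 8, a change of the initial distribution makes $\sigma$ $(1+\varepsilon)$-safe. It has at most $|V|\,m_G(\varepsilon)$ eligible pairs, and $|V|$ does not depend on $\varepsilon$. Lemma 6 gives the claimed bound. ∎
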